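\documentclass[smallextended]{svjour3}
\smartqed
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\allowdisplaybreaks[4]
\newcommand{\tr}{^{\sf T}}

\begin{document}

\title{An accelerated gradient method with a Polyak-type stepsize and exactly optimal worst-case complexity for smooth convex functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{An exactly optimal gradient method with a Polyak-type stepsize}
\institute{}

\maketitle

\begin{abstract}
The optimized gradient method has the smallest worst-case error among deterministic first-order methods for unconstrained smooth convex minimization in high dimension. However, it needs either the Lipschitz constant of the gradient or an exact line search. We show that the optimal function value can replace both without any loss. We propose an accelerated gradient method with a closed-form Polyak-type stepsize. Its only inputs are the starting point and the optimal value, and it makes one first-order oracle call per iteration. For every number $N$ of calls and every Lipschitz constant, its output satisfies exactly the bound of the optimized gradient method. In dimension at least $N+1$, no deterministic method can improve this bound, even if it knows both the optimal value and the Lipschitz constant. Our proof is analytic. We also prove that, in such dimensions and for $N\geq2$, every deterministic method with the same inputs and guarantee whose first call is at the starting point must begin with $(1+\sqrt5)/3$ times the classical Polyak step.
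\keywords{Gradient methods \and Polyak stepsize \and Optimized gradient method \and Worst-case complexity}
\subclass{90C25 \and 90C30 \and 90C60}
\end{abstract}

\section{Introduction}\label{intro}
Consider the unconstrained problem
\begin{equation}\label{prob}
\min_{x\in\mathbb{R}^n}~f(x),
\end{equation}
where $f:\mathbb{R}^n\to\mathbb{R}$ is convex and differentiable and has a minimizer $x_*$. Write $f_*=f(x_*)$, $f_k=f(x_k)$ and $g_k=\nabla f(x_k)$. Two classical stepsizes for the gradient method $x_{k+1}=x_k-\alpha_kg_k$ require no bound on the curvature of $f$. One is given by exact line search. The other is the Polyak stepsize \cite{polyak1969},
\begin{equation}\label{polyak}
\alpha_k^P=2\gamma\frac{f_k-f_*}{\|g_k\|^2},\quad\gamma\in(0,1],
\end{equation}
where $\gamma=\frac12$ is the classical choice. It needs no extra evaluations when $f_*$ is known, as in consistent systems of equations, feasibility problems and interpolating learning models.

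On $L$-smooth and $\mu$-strongly convex functions, neither stepsize pays for not knowing $\mu$ and $L$. Exact line search reduces $f_k-f_*$ by the factor $\big(\frac{L-\mu}{L+\mu}\big)^2$ \cite{deklerk2017}, and \eqref{polyak} with $\gamma=1$ reduces $\|x_k-x_*\|^2$ by the same factor \cite{barre2020}. This is precisely the rate of the best constant stepsize. Huang and Qi \cite{huang2024} gave analytic proofs of both results and identified the two stepsizes as members of one family on quadratics. They also showed that the Polyak iterates with $\gamma=1$ zigzag, and asked whether techniques for breaking the zigzag can give efficient methods based on the Polyak stepsize. For smooth convex functions, the worst-case error of \eqref{polyak} after $N$ steps is only of order $1/N$ \cite{he2025}.

The best possible worst-case error for $L$-smooth convex functions is known exactly. Let $\theta_{-1}=0$ and
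\begin{equation}\label{theta}
\theta_k=\frac{1+\sqrt{1+4\theta_{k-1}^2}}{2},\qquad
\tilde\theta_{k+1}=\frac{1+\sqrt{1+8\theta_k^2}}{2},\qquad k\geq0.
\end{equation}
An oracle call returns the value and the gradient of $f$ at one point. The optimized gradient method (OGM) \cite{drori2014,kim2016} uses $L$ and $N$ oracle calls to produce a point $y_N$ with
\begin{equation}\label{optbound}
f(y_N)-f_*\leq\frac{L\|x_0-x_*\|^2}{2\tilde\theta_N^2},
\end{equation}
where $2\tilde\theta_N^2\geq(N+1)^2$. Drori \cite{drori2017} proved that no deterministic method with $N$ oracle calls has a smaller constant when $n\geq N+1$. His hard functions all have optimal value zero, so his bound also covers methods that are given $f_*$. Drori and Taylor \cite{drori2020} then showed that exact line search can replace $L$ in OGM without changing \eqref{optbound}. The parallel drawn in \cite{huang2024} suggests asking whether a Polyak stepsize can do the same. Unlike a line search, it would do so within the budget of $N$ oracle calls.

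Existing methods that do not know $L$ fall short of this. Accelerated bundle-level methods \cite{jiang2026,lan2015} and the auto-conditioned method of \cite{li2023} attain the optimal order. The methods of Park and Ryu \cite{park2024} and of Luner and Grimmer \cite{luner2025} follow the analysis of OGM more closely, but weaken one of its inequalities and incur error terms when the estimate of $L$ increases. For known $f_*$, the closest result is the accelerated Polyak minorant method of Deng, Lan and Lin \cite{deng2024}. It also handles constraints and H\"older smoothness. For \eqref{prob} it guarantees $2L\|x_0-x_*\|^2/N^2$ after $N$ iterations, each of which uses one oracle call and one further function value. On quadratics, an optimal heavy-ball method with Polyak stepsizes is given in \cite{goujaud2022}.

In this paper we answer the question affirmatively. We construct a method that is given only $x_0$ and $f_*$, stores a fixed number of vectors, and makes one oracle call per iteration. A single run satisfies \eqref{optbound} for every $N$ and every valid $L$. As far as we know, no earlier method attains \eqref{optbound} with $N$ oracle calls without being given $L$. The main idea is to choose each iterate so that it continues the proof of \eqref{optbound} for all values of $L$ that the data have not yet excluded. Nothing is then lost when the estimate of $L$ changes. We further show that, for $N\geq2$ and $n\geq N+1$, exact optimality determines the first step from $x_0$ of a deterministic method with these inputs: it must be \eqref{polyak} with $\gamma=(1+\sqrt5)/6$. Thus neither of the usual choices $\gamma=\frac12$ and $\gamma=1$ can start such a method. Finally, a deterministic method that is given only $x_0$ cannot have any constant smaller than $\frac12$ in place of $1/(2\tilde\theta_N^2)$, however large $N$ is.

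Section \ref{sec2} presents the method and proves its key inequality, using only convexity. Section \ref{sec3} derives the worst-case complexity for smooth convex functions and the lower bounds. Section \ref{sec4} concludes with a discussion of the strongly convex case.

\section{An accelerated method with a Polyak-type stepsize}\label{sec2}
Let $\delta_k=f_k-f_*$, and set $\delta_{-1}=0$, $g_{-1}=0$ and $u_{-1}=+\infty$. Our method keeps an upper estimate of $1/L$,
\begin{equation}\label{uk}
u_k=\min\left\{u_{k-1},~\frac{2\delta_k}{\|g_k\|^2},~\frac{2B_k}{\|g_k-g_{k-1}\|^2}\right\},
\end{equation}
where $B_k=f_{k-1}-f_k-g_k\tr(x_{k-1}-x_k)\geq0$. The last entry is omitted if $k=0$ or $g_k=g_{k-1}$. It is the reciprocal of the curvature estimate used in \cite{li2023,luner2025}, while the middle entry is \eqref{polyak} with $\gamma=1$.

As in \cite{deng2024}, the Polyak step is taken from an auxiliary point $z_k$, with the linearization of $f$ at $x_k$ in place of $f$. Let
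\begin{equation}\label{pk}
p_k=\frac{f_k+g_k\tr(z_k-x_k)-f_*}{\|g_k\|^2}.
\end{equation}
For $\vartheta\in\{\theta_{k+1},\tilde\theta_{k+1}\}$, our stepsize is
\begin{equation}\label{alpha}
\alpha_k(\vartheta)=\max\big\{2\gamma_k(\vartheta)p_k,~(\vartheta-1)u_k\big\},\qquad
\gamma_k(\vartheta)=\frac{2\theta_k+\vartheta-1}{4\theta_k-1}.
\end{equation}
We also need the quantity
\begin{equation}\label{Qk}
Q_k=\theta_{k-1}^2\big(2\delta_{k-1}-u_k\|g_{k-1}\|^2\big).
\end{equation}

\begin{algorithm}[ht]
\caption{Optimized gradient method with a Polyak-type stepsize}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $x_0$ and $f_*$. Set $w_0=x_0$.
\FOR{$k=0,1,2,\ldots$}
\STATE Evaluate $f_k$ and $g_k$. If $f_k\leq f_*$, stop and set $x_j=y_j=x_k$ for all $j>k$.
\STATE Compute $u_k$ by \eqref{uk}, set $z_k=w_k+(\theta_k-1)u_kg_{k-1}$, and compute $p_k$ by \eqref{pk}.
\STATE Set $w_{k+1}=z_k-\alpha_k(\theta_{k+1})g_k$ and $x_{k+1}=x_k+(w_{k+1}-x_k)/\theta_{k+1}$.
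\IF{$\tilde\theta_{k+1}^2\delta_k\leq Q_k$}
\STATE $y_{k+1}=x_k$
\ELSE
\STATE $y_{k+1}=x_k+\big(z_k-\alpha_k(\tilde\theta_{k+1})g_k-x_k\big)/\tilde\theta_{k+1}$
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

The output of Algorithm \ref{alg} after $N$ oracle calls is $y_N$. It is not used in later iterations, so $N$ need not be fixed in advance. Below we consider only iterations at which the algorithm does not stop. Then $\delta_k>0$ and $g_k\neq0$.

To motivate the method, recall that OGM can be written as
\begin{equation*}
z_{k+1}=z_k-\frac{2\theta_k}{L}g_k,\qquad
x_{k+1}=\Big(1-\frac1\vartheta\Big)\Big(x_k-\frac1Lg_k\Big)+\frac1\vartheta z_{k+1},
\end{equation*}
with $\vartheta=\theta_{k+1}$, or $\vartheta=\tilde\theta_{k+1}$ in the last step; see \cite{daspremont2021}. For all real $\alpha$ and $s$ we have
\begin{equation}\label{split}
x_k+\frac{z_k-\alpha g_k-x_k}{\vartheta}
=\Big(1-\frac1\vartheta\Big)(x_k-sg_k)+\frac1\vartheta\Big(z_k-\big(\alpha-(\vartheta-1)s\big)g_k\Big).
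\end{equation}
So one and the same point has the form of an OGM iterate for every candidate value $s$ of $1/L$, with the auxiliary stepsize $\alpha-(\vartheta-1)s$ in place of $2\theta_ks$. We will show that, for the choice \eqref{alpha}, all these auxiliary steps make enough progress.

To measure the progress, note that $z_0=x_0$ and $z_{k+1}=z_k-a_kg_k$, where
\begin{equation*}
a_k=\alpha_k(\theta_{k+1})-(\theta_{k+1}-1)u_{k+1}\geq0.
\end{equation*}
Define $D_0(s)=0$ and
\begin{equation}\label{Phi}
\Phi_k(a,s)=D_k(s)+(2ap_k+as-a^2)\|g_k\|^2,\qquad D_{k+1}(s)=\Phi_k(a_k,s).
\end{equation}
Each $D_k$ is an affine function of $s$. In Section \ref{sec3}, $\Phi_k(a,1/L)$ will be a lower bound on the decrease of the squared distance to $x_*$ from $x_0$ to $z_k-ag_k$. The decrease that we need is $2E_k(1/L)$, where
\begin{equation*}
E_k(s)=\theta_k^2s\big(2\delta_k-s\|g_k\|^2\big).
\end{equation*}
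Observe that $E_k(u_{k+1})=u_{k+1}Q_{k+1}$. We will often use the relations
\begin{equation*}
\theta_k^2-\theta_k=\theta_{k-1}^2,\qquad\tilde\theta_{k+1}^2-\tilde\theta_{k+1}=2\theta_k^2.
\end{equation*}

The first lemma links two consecutive iterations.

\begin{lemma}\label{lemlink}
For all $k\geq0$, we have $Q_k\geq0$ and
\begin{equation}\label{link}
Q_k+2\theta_kp_k\|g_k\|^2\geq2\theta_k^2\delta_k+\theta_{k-1}^2u_k\|g_k\|^2.
\end{equation}
\end{lemma}
\begin{proof}
For $k=0$, we have $Q_0=0$ and both sides of \eqref{link} equal $2\delta_0$. Let $k\geq1$. Since $u_k\leq u_{k-1}\leq2\delta_{k-1}/\|g_{k-1}\|^2$, we get $Q_k\geq0$. The update of $x_k$ gives $w_k-x_k=(\theta_k-1)(x_k-x_{k-1})$, and hence
\begin{equation*}
\theta_k(z_k-x_k)=\theta_{k-1}^2(x_k-x_{k-1}+u_kg_{k-1}).
\end{equation*}
Using $g_k\tr(x_k-x_{k-1})=B_k+\delta_k-\delta_{k-1}$, we obtain
\begin{equation*}
Q_k+2\theta_kp_k\|g_k\|^2=2\theta_k^2\delta_k+\theta_{k-1}^2\big(2B_k-u_k\|g_k-g_{k-1}\|^2+u_k\|g_k\|^2\big).
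\end{equation*}
Now \eqref{link} follows from \eqref{uk}. \qed
\end{proof}

The first step has to be examined separately.

\begin{lemma}\label{lemfirst}
It holds that
\begin{equation*}
D_1(0)\geq0.97\,u_1Q_1\quad\mbox{and}\quad D_1(0)\geq0.9\,u_1Q_1+0.6\,\|z_1-x_1\|^2.
\end{equation*}
\end{lemma}
\begin{proof}
Let $\tau=\theta_1-1=0.6180\ldots$, so that $\tau^2=1-\tau$. We have $p_0=\delta_0/\|g_0\|^2$, $u_0=2p_0$ and $\alpha_0(\theta_1)=\frac23(2+\tau)p_0$. Write $u_1=(1+v)p_0$ and $S=p_0^2\|g_0\|^2$. Then
\begin{equation}\label{x1}
x_1=x_0-\tfrac23\theta_1p_0g_0,\qquad a_0=\big(1+\tfrac13\tau^2-\tau v\big)p_0.
\end{equation}
It follows that $u_1Q_1=(1-v^2)S$ and
\begin{equation*}
D_1(0)=\Big(1-\big(\tfrac13\tau^2-\tau v\big)^2\Big)S,\qquad
\|z_1-x_1\|^2=\big(\tfrac13\tau^4-\tau v\big)^2S.
\end{equation*}
Expanding the squares, with $\frac13\tau^2=0.1273\ldots$ and $\frac13\tau^4=0.0486\ldots$, we get
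\begin{align*}
D_1(0)-0.97\,u_1Q_1&\geq(0.013-0.16|v|+0.58v^2)S,\\
D_1(0)-0.9\,u_1Q_1-0.6\,\|z_1-x_1\|^2&\geq(0.08-0.2|v|+0.28v^2)S.
\end{align*}
Both quadratics in $|v|$ have negative discriminants, so they are positive. \qed
\end{proof}

We can now prove the key inequality.

\begin{theorem}\label{thkey}
Consider applying Algorithm \ref{alg} to problem \eqref{prob}, and let $k$ be an iteration at which it does not stop. Then
\begin{equation}\label{keyD}
D_k(s)\geq2sQ_k,\quad\forall~s\in[0,u_k].
\end{equation}
Moreover, if $\vartheta=\theta_{k+1}$, or if $\vartheta=\tilde\theta_{k+1}$ and $Q_k<\tilde\theta_{k+1}^2\delta_k$, then
\begin{equation}\label{key}
\Phi_k\big(\alpha_k(\vartheta)-(\vartheta-1)s,\,s\big)\geq2E_k(s),\quad\forall~s\in[0,u_k].
\end{equation}
\end{theorem}
\begin{proof}
Let $\nu_1=0.97$ and $\nu_k=1$ for $k\neq1$. We use the induction hypothesis
\begin{equation}\label{hyp}
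D_k(u_k)\geq2u_kQ_k,\qquad D_k(0)\geq\nu_ku_kQ_k,
\end{equation}
which is trivial for $k=0$. Assuming \eqref{hyp}, we first prove \eqref{keyD} and \eqref{key}. We then prove \eqref{hyp} for $k+1$.

Write $\theta,u,p,\nu,\gamma$ for $\theta_k,u_k,p_k,\nu_k,\gamma_k(\vartheta)$, and put $\rho=\vartheta-1$. Let $t$, $q$, $D$, $\Phi$ and $E$ denote $\delta_k$, $Q_k$, $D_k$, $\Phi_k$ and $E_k$ divided by $\|g_k\|^2$. In this notation,
\begin{equation*}
\Phi(a,s)=D(s)+2ap+as-a^2,\qquad E(s)=\theta^2s(2t-s).
\end{equation*}
By \eqref{uk} and Lemma \ref{lemlink},
\begin{equation}\label{facts}
0\leq u\leq2t,\qquad q\geq0,\qquad q+2\theta p\geq2\theta^2t+(\theta^2-\theta)u.
\end{equation}
Since $D$ is affine, \eqref{hyp} implies
\begin{equation}\label{Dlow}
D(s)\geq2sq+\nu(u-s)q,\quad\forall~s\in[0,u],
\end{equation}
which proves \eqref{keyD}.

For both choices of $\vartheta$ we have $\rho(\rho+1)\leq2\theta^2\leq(2\theta-1)2\theta$. Thus $\rho\leq2\theta-1$, which gives $0<\gamma\leq1$ and $\rho\leq(2\theta-1)\gamma$. To handle the maximum in \eqref{alpha}, define
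\begin{equation*}
\hat p=\max\Big\{p,\frac{\rho u}{2\gamma}\Big\},\qquad\hat q=q-2\theta(\hat p-p).
\end{equation*}
Then $\alpha_k(\vartheta)=2\gamma\hat p$ and, by \eqref{facts}, $\hat q+2\theta\hat p=q+2\theta p\geq(2\theta^2-\theta)u$. If $\hat p>p$, then $2\theta\hat p=\theta\rho u/\gamma\leq(2\theta^2-\theta)u$. Hence $0\leq\hat q\leq q$ in all cases.

Fix $s\in[0,u]$ and let $a=2\gamma\hat p-\rho s$. Either $\hat p=p$ or $a=\rho(u-s)$, so
\begin{equation}\label{shift}
2ap=2a\hat p-\frac\rho\theta(u-s)(q-\hat q).
\end{equation}
Multiplying the last inequality in \eqref{facts} by $s$ and using $u\geq s$, we get
\begin{equation}\label{Eup}
E(s)\leq s\hat q+2\theta s\hat p-(2\theta^2-\theta)s^2.
\end{equation}
The definition of $\gamma$ gives $a-2\theta s=\gamma(2\hat p-(4\theta-1)s)$, and therefore
\begin{align*}
2a\hat p+as-a^2-4\theta s\hat p+(4\theta^2-2\theta)s^2
&=(a-2\theta s)(2\hat p+s-a-2\theta s)\\
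&=\gamma(1-\gamma)\big(2\hat p-(4\theta-1)s\big)^2\geq0.
\end{align*}
Combining this with \eqref{Dlow}, \eqref{shift}, \eqref{Eup} and $q\geq\hat q$ yields
\begin{equation}\label{master}
\Phi(a,s)-2E(s)\geq(u-s)\Big(\nu q-\frac\rho\theta(q-\hat q)\Big).
\end{equation}
We distinguish the two choices of $\vartheta$.

\textbf{Case 1}: $\vartheta=\theta_{k+1}$. Here $\rho^2+\rho=\theta^2$, so $\rho<\theta$. For $k=1$ we have $\rho/\theta=0.7376\ldots$. Thus $\rho\leq\nu\theta$ for all $k$, and \eqref{key} follows from \eqref{master}.

\textbf{Case 2}: $\vartheta=\tilde\theta_{k+1}$ and $q<\vartheta^2t$. Here $\rho^2+\rho=2\theta^2$, so $\rho\geq\theta$. If $\hat p=p$, then $\hat q=q$ and \eqref{master} again gives \eqref{key}. Suppose that $\hat p>p$, so that $a=\rho(u-s)$. The coefficient of $s^2$ in $\Phi(\rho(u-s),s)-2E(s)$ is $2\theta^2-\rho-\rho^2=0$. This function of $s$ is therefore affine, and it is nonnegative at $s=u$ by \eqref{master}. At $s=0$ it is at least $u(\nu q+2\rho p-\rho^2u)$. From \eqref{facts} and $q<\vartheta^2t$,
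\begin{align*}
\theta(\nu q+2\rho p-\rho^2u)
&\geq2\rho\theta^2t-\rho\theta(\rho+1-\theta)u-(\rho-\nu\theta)q\\
&\geq t\big[2\rho\theta(2\theta-1-\rho)-(\rho-\nu\theta)\vartheta^2\big]\\
&=t\big[(\rho-\theta)(4\theta^2-\vartheta^2)-(1-\nu)\theta\vartheta^2\big].
\end{align*}
If $k\neq1$, the last bracket is nonnegative because $\nu=1$ and $\vartheta\leq2\theta$. If $k=1$, then $\theta=1.6180\ldots$ and $\vartheta=2.8422\ldots$, and the bracket exceeds $0.53-0.40>0$. This proves \eqref{key}.

It remains to prove \eqref{hyp} for $k+1$. From now on, let $\vartheta=\theta_{k+1}$ and $s=u_{k+1}$, so that $a=a_k$. The first inequality required is \eqref{key}. For $k=0$, the second is given by Lemma \ref{lemfirst}. For $k\geq1$, it reads
\begin{equation}\label{goal}
\Phi(a,0)\geq E(s).
\end{equation}
Put $r=\hat p-\theta s$ and $\sigma=2\gamma-1=\sqrt{4\theta^2+1}/(4\theta-1)$. Then \eqref{Eup} becomes
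\begin{equation}\label{Eup2}
E(s)\leq s\hat q+2\theta sr+\theta s^2.
\end{equation}
Since $2a\hat p-a^2=\hat p^2-(\sigma\hat p-\rho s)^2$, it follows from \eqref{shift} that
\begin{equation}\label{Phi0}
\Phi(a,0)\geq D(0)-\frac\rho\theta(u-s)q+2\theta sr+\theta s^2+W,
\end{equation}
where
\begin{equation*}
W=r^2+(\theta^2-\theta)s^2-\big(\sigma r-(\rho-\sigma\theta)s\big)^2.
\end{equation*}
The Cauchy--Schwarz inequality gives
\begin{equation*}
W\geq(1-\lambda)\big(r^2+(\theta^2-\theta)s^2\big),\qquad
\lambda=\sigma^2+\frac{(\rho-\sigma\theta)^2}{\theta^2-\theta}.
\end{equation*}
As $\sigma$ decreases in $\theta$ and $\theta\geq\theta_1$, we have $\frac12<\sigma<0.62$. Also $\theta-\frac12\leq\rho\leq\theta-\frac14$, so $0\leq\rho-\sigma\theta\leq\frac12(\theta-\frac12)$. Because $\theta^2-\theta\geq1$, we obtain $\lambda\leq0.62^2+\frac5{16}<1$ and hence $W\geq0$. For $k\geq2$ we have $D(0)\geq uq$, so $D(0)-\frac\rho\theta(u-s)q\geq s\hat q$. Then \eqref{goal} follows from \eqref{Eup2} and \eqref{Phi0}.

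Finally, let $k=1$. Then $\theta^2-\theta=1$ and $0<\rho-\sigma\theta<0.2$, so $\lambda<0.43$. Put $m=\|z_1-x_1\|/\|g_1\|$. By Lemma \ref{lemfirst}, \eqref{Phi0} and $\rho/\theta<0.9$,
\begin{equation}\label{Phi1}
\Phi(a,0)\geq0.9s\hat q+0.6m^2+2\theta sr+\theta s^2+0.57(r^2+s^2).
\end{equation}
Definition \eqref{pk} gives $t\leq p+m\leq r+\theta s+m$. This provides a second bound on $E(s)$,
\begin{equation}\label{Eup3}
E(s)\leq2\theta sr+\theta s^2+2sr+\theta^3s^2+2\theta^2sm.
\end{equation}
Subtracting $0.9\times\eqref{Eup2}+0.1\times\eqref{Eup3}$ from \eqref{Phi1}, and using $\theta^3<4.3$ and $2\theta^2<5.3$, we get
\begin{equation*}
\Phi(a,0)-E(s)\geq(0.57r^2-0.2sr+0.02s^2)+(0.12s^2-0.53sm+0.6m^2).
\end{equation*}
Both quadratic forms are positive definite. This proves \eqref{goal} and closes the induction. \qed
\end{proof}

\begin{remark}
The two entries of the maximum in \eqref{alpha} have different roles. The factor $\gamma_k$ in the first produces the perfect square that precedes \eqref{master}. The second keeps the auxiliary stepsize in \eqref{split} nonnegative for all $s\leq u_k$. It can force a step even when $p_k<0$, and the bound on $D_k(0)$ in \eqref{hyp} covers the loss in such a step.
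\end{remark}

\section{Worst-case complexity for smooth convex functions}\label{sec3}
We now apply Theorem \ref{thkey} to the following class of functions.

\begin{definition}
For $L>0$, let $\mathcal{F}_L$ be the class of differentiable convex functions $f:\mathbb{R}^n\to\mathbb{R}$ that have a minimizer and satisfy $\|\nabla f(x)-\nabla f(y)\|\leq L\|x-y\|$ for all $x,y\in\mathbb{R}^n$.
\end{definition}

By Theorem 2.1.5 of \cite{nesterov2004}, every $f\in\mathcal{F}_L$ satisfies
\begin{equation}\label{interp}
f(x)\geq f(y)+\nabla f(y)\tr(x-y)+\frac s2\|\nabla f(x)-\nabla f(y)\|^2
\end{equation}
for all $x,y\in\mathbb{R}^n$ and $s\in[0,1/L]$. Taking $x=x_*$ gives
\begin{equation}\label{cut}
f(y)-f_*\leq\nabla f(y)\tr(y-x_*)-\frac s2\|\nabla f(y)\|^2.
\end{equation}

\subsection{Upper bound}
The next theorem is our main result. Its proof passes from \eqref{key} to function values as in the potential function analysis of OGM; see \cite{daspremont2021,park2024}.

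\begin{theorem}\label{thmain}
Suppose that $f\in\mathcal{F}_L$ and let $x_*$ be any minimizer of $f$. Then, for all $N\geq1$, the points generated by Algorithm \ref{alg} from $x_0$ and $f_*$ satisfy
\begin{equation}\label{main}
f(y_N)-f_*\leq\frac{L\|x_0-x_*\|^2}{2\tilde\theta_N^2}
\quad\mbox{and}\quad
f(x_N)-f_*\leq\frac{L\|x_0-x_*\|^2}{2\theta_N^2}.
\end{equation}
\end{theorem}
\begin{proof}
Let $k=N-1$ and $R=\|x_0-x_*\|$. We may assume that the algorithm does not stop at iterations $0,\ldots,k$. Fix $s$ with $0<s\leq\min\{u_k,1/L\}$.

By \eqref{pk} and \eqref{cut}, $g_j\tr(z_j-x_*)\geq(p_j+\frac s2)\|g_j\|^2$ for $j\leq k$. Thus, for all $a\geq0$,
\begin{equation*}
\|z_j-ag_j-x_*\|^2\leq\|z_j-x_*\|^2-(2ap_j+as-a^2)\|g_j\|^2.
\end{equation*}
Summing these inequalities, with $a=a_j$ for $j<k$, we get from \eqref{Phi} that
\begin{equation}\label{dist}
\|z_k-ag_k-x_*\|^2+\Phi_k(a,s)\leq R^2,\quad\forall~a\geq0.
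\end{equation}
Let $(y,\vartheta)$ be either $(y_N,\tilde\theta_N)$ or $(x_N,\theta_N)$. We claim that
\begin{equation}\label{claim}
2s\vartheta^2\big(f(y)-f_*\big)\leq R^2.
\end{equation}

\textbf{Case 1}: $\vartheta=\tilde\theta_N$ and $\vartheta^2\delta_k\leq Q_k$. Then $y=x_k$. By \eqref{keyD} and \eqref{dist} with $a=0$, we have $2s\vartheta^2\delta_k\leq2sQ_k\leq D_k(s)\leq R^2$.

\textbf{Case 2}: otherwise, \eqref{key} holds. Put $\rho=\vartheta-1$, $a=\alpha_k(\vartheta)-\rho s\geq0$ and $z=z_k-ag_k$. By \eqref{split}, $\vartheta y=\rho(x_k-sg_k)+z$. With $g=\nabla f(y)$, inequality \eqref{interp} at $x=x_k$ can be written as
\begin{equation}\label{link2}
f(y)-f_*\leq\delta_k-\frac s2\|g_k\|^2+g\tr(y-x_k+sg_k)-\frac s2\|g\|^2.
\end{equation}
The weighted sum $\rho\times\eqref{link2}+\eqref{cut}$ gives
\begin{align*}
\vartheta\big(f(y)-f_*\big)
&\leq\rho\Big(\delta_k-\frac s2\|g_k\|^2\Big)+g\tr(z-x_*)-\frac{\vartheta s}2\|g\|^2\\
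&\leq\rho\Big(\delta_k-\frac s2\|g_k\|^2\Big)+\frac{\|z-x_*\|^2}{2\vartheta s}.
\end{align*}
Since $\rho\vartheta\leq2\theta_k^2$ and $s\|g_k\|^2\leq2\delta_k$, it follows from \eqref{key} and \eqref{dist} that
\begin{equation*}
2s\vartheta^2\big(f(y)-f_*\big)\leq2E_k(s)+\|z-x_*\|^2\leq\Phi_k(a,s)+\|z-x_*\|^2\leq R^2.
\end{equation*}
This proves \eqref{claim}.

Applying \eqref{interp} with $s=1/L$ to the pairs $(x_j,x_*)$ and $(x_{j-1},x_j)$ shows that every entry in \eqref{uk} is at least $1/L$. Hence $u_k\geq1/L$, and we may take $s=1/L$ in \eqref{claim}. \qed
\end{proof}

\begin{remark}
For $N=1$ the output is $y_1=x_0-\frac{f_0-f_*}{\|g_0\|^2}g_0$. So one classical Polyak step attains the optimal bound $L\|x_0-x_*\|^2/8$. If $p_k=(2\theta_k-\frac12)/L$ for $k\geq0$ and $u_k=1/L$ for $k\geq1$, then $a_k=2\theta_k/L$ and the points $x_k$ are those of OGM.
\end{remark}

Neither a global Lipschitz constant nor the exact value of $f_*$ is essential.

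\begin{corollary}\label{corrobust}
Let $x_*$ be a minimizer of \eqref{prob} and $R=\|x_0-x_*\|$.

(i) All points $x_k$ and $y_k$ lie within distance $R$ of $x_*$. Moreover, \eqref{main} holds whenever $\nabla f$ is $L$-Lipschitz on the closed ball with center $x_*$ and radius $3R$.

(ii) Let $f\in\mathcal{F}_L$, and run Algorithm \ref{alg} with $f_*$ replaced everywhere by $\bar f=f_*+\varepsilon$, where $\varepsilon\geq0$. Then
\begin{equation}\label{inexact}
\min\{f_0,\ldots,f_{N-1},f(y_N)\}-f_*\leq\frac{LR^2}{2\tilde\theta_N^2}+2\varepsilon.
\end{equation}
\end{corollary}
\begin{proof}
(i) For $s=0$, inequality \eqref{dist} needs only convexity. Together with \eqref{key} at $s=0$, it shows that every point $z_k-\alpha_k(\vartheta)g_k$ used by the algorithm lies within distance $R$ of $x_*$. The same then holds for the convex combinations $x_k$ and $y_k$.

Let $x$ and $y$ lie within distance $R$ of $x_*$, and set $h(v)=f(v)-\nabla f(y)\tr v$. This function is minimized at $y$. The point $x'=x-\nabla h(x)/L$ satisfies $\|x'-x\|\leq2R$, so $\nabla h$ is $L$-Lipschitz on the segment from $x$ to $x'$. Thus $h(y)\leq h(x')\leq h(x)-\|\nabla h(x)\|^2/(2L)$, which gives \eqref{interp} for the pair $(x,y)$. The proof of Theorem \ref{thmain} uses only such pairs.

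(ii) Let $m$ be the left side of \eqref{inexact}. We may assume that $m>\varepsilon$, so the algorithm does not stop at iterations $0,\ldots,N-1$. The proofs in Section \ref{sec2} are unchanged with $\delta_k=f_k-\bar f>0$, and \eqref{cut} remains true with $\bar f$ in place of $f_*$. Hence \eqref{claim} holds with $\bar f$ in place of $f_*$. Since $\|g_j\|^2\leq2L(f_j-f_*)$, we have $u_{N-1}\geq(1-\varepsilon/m)/L$. Taking $s=(1-\varepsilon/m)/L$ gives
\begin{equation*}
\frac{LR^2}{2\tilde\theta_N^2}\geq\frac{(m-\varepsilon)^2}{m}\geq m-2\varepsilon,
\end{equation*}
which is \eqref{inexact}. \qed
\end{proof}

\subsection{Lower bounds}
By the lower bound of Drori \cite{drori2017} recalled in Section \ref{intro}, the first estimate in \eqref{main} cannot be improved when $n\geq N+1$. We now show that this estimate also forces the first step \eqref{x1}. For $\eta=0$, the proof below is a version of Drori's construction and recovers his bound. The new part is the strict inequality, which we obtain by tilting one gradient.

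\begin{theorem}\label{thrigid}
Let $N\geq2$ and $n\geq N+1$. Consider a deterministic method that is given $x_0$ and $f_*$, calls the oracle at $x_0,x_1,\ldots,x_{N-1}$, and returns $y$. Fix a first answer $(f_0,g_0)$ with $f_0>f_*$ and $g_0\neq0$, and let $L=\frac{3\|g_0\|^2}{2(f_0-f_*)}$. Then there is $f\in\mathcal{F}_L$ with this first answer, optimal value $f_*$ and a minimizer $x_*$ such that
\begin{equation}\label{lower}
f(y)-f_*\geq\frac{L\|x_0-x_*\|^2}{2\tilde\theta_N^2}.
\end{equation}
Moreover, $f$ can be chosen so that \eqref{lower} is strict, unless
\begin{equation}\label{firststep}
x_1=x_0-\frac{1+\sqrt5}{3}\cdot\frac{f_0-f_*}{\|g_0\|^2}\,g_0.
\end{equation}
\end{theorem}
\begin{proof}
After shifting and scaling $x$ and $f$, we may assume that $x_0=0$, $f_*=0$, $\|g_0\|=1$, $f_0=\frac32$ and $L=1$. Then \eqref{firststep} means $x_1=-\theta_1g_0$.

Write $x_N=y$ in this proof. We choose orthonormal vectors $\xi_0=g_0,\xi_1,\ldots,\xi_N$ as the method runs, so that
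\begin{equation*}
x_k\in\mathrm{span}\{\xi_0,\ldots,\xi_k\},\qquad\xi_k\tr x_k\geq0.
\end{equation*}
In particular, $x_1=-\alpha\xi_0+\omega\xi_1$ with $\omega\geq0$. Let $\beta_1=(2\theta_1)^{-1/2}$. Take $\eta$ with $|\eta|\leq\beta_1^2$ so small that
\begin{equation*}
\bar b=1-\beta_1^2+\eta(1-\alpha)-\eta^2+\beta_1\omega>0.
\end{equation*}
Define positive numbers by $b_2=\min\{1,\bar b\}$ and
\begin{equation*}
\beta_j^2=\frac{b_j}{2\theta_j},\quad b_{j+1}=b_j-\beta_j^2\quad(2\leq j\leq N-1),\qquad\beta_N^2=\frac{b_N}{\tilde\theta_N}.
\end{equation*}
Set $h_0=\xi_0$, $h_1=\eta\xi_0+\beta_1\xi_1$, $h_j=\beta_j\xi_j$ for $j\geq2$, and $K_k=\mathrm{conv}\{0,h_0,\ldots,h_k\}$. Let
\begin{equation*}
x_*=-2\xi_0-\frac{1-\eta}{\beta_1}\xi_1-\sum_{j=2}^N\frac{b_j}{\beta_j}\xi_j,\qquad
f(x)=\max_{h\in K_N}\Big\{h\tr(x-x_*)-\frac12\|h\|^2\Big\}.
\end{equation*}
The gradient of $f$ at $x$ is the projection of $x-x_*$ onto $K_N$. Thus $f\in\mathcal{F}_1$ and $f\geq f(x_*)=0$. Recall that $g\in K_N$ is this projection if and only if $r=x-x_*-g$ satisfies $h\tr r\leq g\tr r$ for all $h\in\{0,h_0,\ldots,h_N\}$.

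We must check that the answer at $x_k$ depends only on the vectors chosen so far. For $k=0$ and $r=-x_*-h_0$, we have $h_0\tr r=h_1\tr r=1$ and $h_j\tr r=b_j\leq1$ for $j\geq2$. Hence $\nabla f(0)=g_0$ and $f(0)=\frac32$, as required.

For $1\leq k\leq N-1$, let $g$ be the projection of $x_k-x_*$ onto $K_k$ and $r=x_k-x_*-g$. Since $h_k\tr h\leq\|h_k\|^2$ for all $h\in K_k$,
\begin{equation*}
g\tr r\geq h_k\tr r\geq h_k\tr(x_k-x_*)-\|h_k\|^2\geq b_{k+1}.
\end{equation*}
Here the third expression equals $\bar b$ for $k=1$ and is at least $b_k-\beta_k^2$ for $k\geq2$. For $j>k$ we have $h_j\tr r=b_j\leq b_{k+1}$. Thus $g=\nabla f(x_k)$, and neither $g$ nor $f(x_k)$ depends on $\xi_{k+1},\ldots,\xi_N$.

At the output, taking $h=h_N$ gives $f(y)\geq b_N-\frac12\beta_N^2$. Therefore
\begin{equation*}
2\tilde\theta_N^2f(y)\geq(2\tilde\theta_N^2-\tilde\theta_N)b_N=4\theta_{N-1}^2b_N+\frac{b_N^2}{\beta_N^2}.
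\end{equation*}
For $2\leq j\leq N-1$ we have $b_j^2/\beta_j^2=4\theta_j^2b_{j+1}-4\theta_{j-1}^2b_j$. Summing over $j$ yields
\begin{equation}\label{gap}
2\tilde\theta_N^2f(y)-\|x_*\|^2\geq4\theta_1^2b_2-4-2\theta_1(1-\eta)^2.
\end{equation}
If $b_2=1$, the right side of \eqref{gap} equals $2\theta_1(2-(1-\eta)^2)>0$. If $b_2=\bar b$, then by $\theta_1^2=\theta_1+1$ it equals
\begin{equation*}
4\theta_1^2\big(\eta(\theta_1-\alpha)+\beta_1\omega\big)-(4\theta_1^2+2\theta_1)\eta^2.
\end{equation*}
The choice $\eta=0$ proves \eqref{lower}, with strict inequality if $\omega>0$. If $\alpha\neq\theta_1$, a small nonzero $\eta$ with the sign of $\theta_1-\alpha$ makes it strict. \qed
\end{proof}

\begin{remark}
In the setting of Theorem \ref{thrigid}, suppose that the second oracle call is at the point given by \eqref{polyak} with $\gamma=\frac12$ or $\gamma=1$. Then the method violates \eqref{optbound} on some smooth convex function, whatever it does afterwards and however much memory it uses.
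\end{remark}

The following simple observation shows that the input $f_*$ cannot just be dropped. Note that the constant $\frac12$ is already guaranteed by returning $x_0$.

\begin{proposition}\label{propnone}
Consider a deterministic method that is given only $x_0$, makes at most $N$ oracle calls, and returns $y$. For every $c<\frac12$, there are $L>0$ and $f\in\mathcal{F}_L$ with a minimizer $x_*$ such that $f(y)-f_*>cL\|x_0-x_*\|^2$.
\end{proposition}
\begin{proof}
Let $x_0=0$ and let $\xi$ be a unit vector. Answer all calls according to the linear function $-\xi\tr x$. Let $M$ bound the norms of the resulting query points and of $y$. For every $L>0$, the function
\begin{equation*}
f(x)=-\xi\tr x+\frac L2\big(\max\{\xi\tr x-M,0\}\big)^2
\end{equation*}
belongs to $\mathcal{F}_L$ and gives the same answers. It is minimized at $x_*=(M+1/L)\xi$, and
\begin{equation*}
f(y)-f_*\geq\frac1{2L}=\frac{L\|x_*\|^2}{2(1+LM)^2}.
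\end{equation*}
The result follows by taking $L$ small. \qed
\end{proof}

\section{Concluding remarks}\label{sec4}
We have shown that, for unconstrained smooth convex minimization, knowing the optimal value is as good in the worst case as knowing the Lipschitz constant. Algorithm \ref{alg} attains the bound \eqref{optbound} for all $N$ and $L$ at once, and this bound is optimal among deterministic methods when $n\geq N+1$. The parallel between exact line search and the Polyak stepsize in \cite{huang2024} thus extends from the gradient method to optimal methods.

The method also adapts to strong convexity through the standard restart based on $f_*$; see \cite{deng2024,roulet2020}.

\begin{corollary}\label{corsc}
Suppose that $f\in\mathcal{F}_L$ is $\mu$-strongly convex. Restart Algorithm \ref{alg} from $x_k$ whenever $f_k-f_*$ is at most $e^{-2}$ times its value at the last start. For $0<\varepsilon<f_0-f_*$, this finds a point $x$ with $f(x)-f_*\leq\varepsilon$ in at most
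\begin{equation*}
1+2e\sqrt{\frac L\mu}\left\lceil\frac12\ln\frac{f_0-f_*}{\varepsilon}\right\rceil
\end{equation*}
oracle calls.
\end{corollary}
\begin{proof}
We have $\theta_k\geq(k+2)/2$ and $\|x_0-x_*\|^2\leq2\delta_0/\mu$. So the second estimate in \eqref{main} gives $\delta_k\leq\frac{4L}{\mu(k+2)^2}\delta_0$. Each run therefore ends by iteration $\lfloor2e\sqrt{L/\mu}\rfloor$, and its last oracle call serves as the first call of the next run. \qed
\end{proof}

The dependence on $L/\mu$ in Corollary \ref{corsc} has the optimal order, whereas the gradient method with the stepsize \eqref{polyak} may need a number of iterations proportional to $L/\mu$ \cite{he2025,huang2024}. We do not claim that the constant in Corollary \ref{corsc} is optimal. It would be interesting to know whether $f_*$ can replace $\mu$ without any loss for every $N$, and whether Theorem \ref{thmain} has a counterpart for constrained or composite problems.

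\end{document}
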